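\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spann}{span}

\title{Exact Asymptotic Accuracy of Ensemble Kalman Inversion\\ with Greedy Ensemble Control}
\author{Claude}
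\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensemble Kalman Inversion (EKI) never leaves the affine hull of its particles, so a small ensemble incurs an error that does not decay in time. Harris and Schillings computed this error for a linear forward operator and a single ensemble built from $J$ prior eigenvectors. They also proposed a greedy selection rule and a resampling heuristic. We determine the accuracy of their resampled method. Let $\rho_k$ be the squared error of the best $k$-term approximation of the initial error in the prior eigenbasis. If $\rho_k/\rho_{2k}$ is bounded, then $N$ rounds with any fixed number $J$ of particles leave an excess objective of $(1+o(1))\rho_{NJ}$. No choice of $NJ$ eigenvectors does asymptotically better. This holds for every trace-class prior, globally for linear forward operators, and locally for nonlinear ones under the classical Gauss--Newton condition. For linear problems without resampling, we show that the greedy rule matches exhaustive search after an additive number of extra particles. This number is governed by the trace and entropy of the prior covariance, and is sharp up to an absolute constant.
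\end{abstract}

\section{Introduction}
Calibrating an expensive model to data is often affordable only with a handful of simultaneous model runs. Ensemble Kalman Inversion (EKI) \cite{ILS} is designed for this situation. Its particles move along differences of particles, so they remain in the affine space in which they start. The choice of that space limits the accuracy of the result.

Harris and Schillings \cite{HS} treat this choice as a design problem. Their main theorem gives the long-time value of the objective when the forward operator is linear and the ensemble is formed from $J$ eigenvectors of the prior covariance. They choose the eigenvectors greedily, and prove this optimal when the eigenvectors are also right singular vectors of the forward operator. For nonlinear problems they repeatedly linearise, select new eigenvectors and restart EKI. This resampling method performs best in their nonlinear experiments, but it has no convergence analysis in \cite{HS}.

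In this paper we pass from one ensemble to any number of resamplings, and from linear to nonlinear forward operators. We identify the resulting error to leading order, including the constant, and show that it is optimal among strategies built from prior eigenvectors.

\subsection{Literature overview}
The continuous-time dynamics of linear EKI were analysed in \cite{SS,BW}. With Tikhonov regularisation, the particles converge to the minimiser of the objective on their affine hull \cite{CST}. Weissmann \cite{W} extended this to nonlinear problems with a strongly convex objective. The remaining error can be reduced by enlarging the ensemble \cite{PS}, or by leaving the hull through additive inflation \cite{CT}, dropout \cite{LRT,CHMW} or noise injection \cite{LLSW}. For linear problems, \cite{LLSW} proves geometric convergence, with a contraction factor that tends to one as the dimension grows. These methods are derivative-free, whereas the method of \cite{HS} linearises at each resampling time.

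For a linear operator, choosing the eigenvectors is a sparse ridge regression problem, and the greedy rule is forward selection. Approximation ratios for this rule are given in \cite{DK,XD}. Under restricted isometry conditions, orthogonal matching pursuit reaches a multiple of the best $k$-term error in $O(k)$ steps \cite{Z}, and recovers most $k$-sparse vectors in $(1+\varepsilon)k$ steps \cite{LT}. For general least squares, a loss in sparsity by essentially the restricted condition number is unavoidable under a complexity hypothesis \cite{LMW}. An additive loss is known for a convex relaxation, which matches the best $k$ features using $k+r+2$ features, where $r$ is the rank of the design matrix \cite{AAE}; see \cite{YL} for subsequent work. Our bounds concern the greedy rule, allow infinite rank and need no isometry condition.

With resampling, the linear method is a block form of greedy coordinate descent \cite{NSLFK}, and hence of matching pursuit. For general dictionaries, matching pursuit does not attain the rate of best $k$-term approximation \cite{KS}. Adaptive wavelet methods \cite{CDD,GHS} attain it up to a constant factor by working on a growing set of active coordinates. We take the benchmark from that literature. Here only $J$ coordinates are active at a time, and the factor is one.

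\subsection{Main ideas and contributions of the paper}
After whitening the prior, the Hessian differs from the identity by an operator dominated by a summable diagonal. Consequently, the descent direction and the unknown error are close in $\ell^1$, on the scale of a single greedy step. Our contributions rest on this observation:
\begin{itemize}
\item We prove dimension-free upper and lower bounds for the unmodified resampling algorithm of \cite{HS} (Theorem~\ref{thm:main}, our main result). They are global for linear operators and local for nonlinear ones.
\item We deduce that a fixed number of particles attains every algebraic rate of best $k$-term approximation with the optimal constant, and we obtain an asymptotic formula for the error (Corollary~\ref{cor:rate}).
\item For a single ensemble, we evaluate the optimum of the formula of \cite{HS} over all index sets, up to a shift of $J$ by an effective dimension. We show that the greedy rule reaches this optimum with an additive number of extra particles, for every linear operator (Theorem~\ref{thm:index}), and that this number is sharp (Proposition~\ref{prop:sharp}).
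\end{itemize}
The last item uses two classical devices. The upper bound uses Rademacher--Menshov bisection, with weighted medians as in \cite{M}. The lower bound uses the logarithmic growth of the triangular part of the Hilbert matrix \cite{KP}.

Sections~\ref{sec:IP} and~\ref{sec:EKI} describe the setting and the algorithms. Section~\ref{sec:results} states the results, and Section~\ref{sec:concl} discusses their scope. All proofs are in the appendices.

\subsection{Notation}
We write $|\cdot|$ for Hilbert space norms, $\|\cdot\|$ for the operator norm, $A^T$ for the adjoint and $\preceq$ for the Loewner order. The space $\ell^2$ may be finite- or infinite-dimensional. For an index set $\cK$, the sequences in $\ell^2$ supported in $\cK$ form the subspace $\R^{\cK}$, and $h_{\cK}$ is the projection of $h$ onto it. If $\gamma_1\ge\gamma_2\ge\dots$ are the numbers $|h_j|$ in decreasing order, padded with zeros if necessary, we set
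\[
\rho_k(h):=\sum_{i>k}\gamma_i^2 .
\]

\section{Inverse Problem}\label{sec:IP}
Let $X$ and $Y$ be separable Hilbert spaces, $G:X\to Y$ the forward operator and $y\in Y$ the data. The prior covariance $R$ is trace class, with eigenvalues $\lambda_j>0$ and an orthonormal basis of eigenvectors $v_j$. The prior mean $\mu$ lies in the range of $R^{1/2}$. With the noise whitened, the maximum a posteriori (MAP) estimate minimises
\[
|\cR(u)|^2,\qquad \cR(u):=\bigl(G(u)-y,\;R^{-1/2}(u-\mu)\bigr).
\]
We use the coordinates $u=Sx:=\sum_j\sqrt{\lambda_j}\,x_jv_j$ with $x\in\ell^2$, and define
\begin{gather*}
F(x):=|\cR(Sx)|^2,\qquad g:=-\tfrac12\nabla F,\qquad H:=\tfrac12\nabla^2F,\\
M(x):=I+S^TDG(Sx)^TDG(Sx)S .
\end{gather*}
Thus $M$ is the Gauss--Newton approximation of $H$. We consider two settings.

\begin{assumption}One of the following holds.
\begin{itemize}
\item[\rm(A1)] $G=A$ is bounded and linear, and $z$ is the minimiser of $F$.
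\item[\rm(A2)] $G$ is $C^2$ near $Sz$, where $z$ is a critical point of $F$ with
\[
\|M(z)^{-1/2}H(z)M(z)^{-1/2}-I\|<1 .
\]
\end{itemize}
\end{assumption}

The inequality in (A2) is the classical condition for local convergence of the Gauss--Newton method. It makes $z$ a strict local minimiser. It holds, for instance, if $\|R\|\,|G(Sz)-y|\,\|D^2G(Sz)\|<1$.

Accuracy is measured by the excess $e(x):=F(x)-F(z)$. For a constant $L>0$, put
\[
w_j:=L^2\lambda_j,\qquad W:=\diag(w_j),\qquad w(\cK):=\sum_{j\in\cK}w_j,\qquad T:=L^2\tr R .
\]
Under (A1) we take $L\ge\|A\|$, so that $I\preceq H=M\preceq I+W$. Under (A2), both $M-I$ and $H-I$ have the form $S^TES$ with $E$ locally bounded. By continuity we can therefore fix $L$, a number $\delta\in(0,\frac12)$ and an open ball $\cB\subset\ell^2$ centred at $z$ such that, for all $x,x'\in\cB$,
\begin{equation}\label{eq:local}
\begin{gathered}
I\preceq M(x)\preceq I+W,\qquad -W\preceq H(x')-I\preceq W,\\
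\delta I\preceq H(x')\preceq(2-2\delta)M(x).
\end{gathered}
\end{equation}
We take $\cB$ so small that $G$, $DG$ and $D^2G$ are bounded within some positive distance of $S\cB$.

\section{Ensemble Kalman Inversion}\label{sec:EKI}
Deterministic EKI with Tikhonov regularisation moves $J\le\dim X$ particles $u^{(i)}=Sx^{(i)}$ according to
\begin{equation}\label{eq:EKI}
\frac{du^{(i)}}{dt}=-\frac1J\sum_{l=1}^J\ip{\cR(u^{(l)})-\bar\cR}{\cR(u^{(i)})}\,(u^{(l)}-\bar u),
\end{equation}
where bars denote ensemble means. The affine hull of the particles is invariant.

Let $G=A$ and $\dim X<\infty$. For an index set $\cJ$ of size $J$, let $\cV_{\cJ}$ have columns $v_j$, $j\in\cJ$, and let $\Lambda_{\cJ}$ be the diagonal matrix of their eigenvalues. Start the particles at the columns of $\cV_{\cJ}B$, with $B$ invertible. In our notation, the main theorem of \cite[Theorem~4.7]{HS} reads
\begin{equation}\label{eq:HS}
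\lim_{t\to\infty}e(\bar x(t))=e_{\cJ}+\frac{(1-1_J^TB^{-1}\tilde z)^2}{1_J^TB^{-1}(\Lambda_{\cJ}^{-1}+\cV_{\cJ}^TA^TA\cV_{\cJ})^{-1}B^{-T}1_J}.
\end{equation}
Here $e_{\cJ}:=\min_{x\in\R^{\cJ}}e(x)$, the corresponding minimiser in $X$ is $\cV_{\cJ}\tilde z$, and $1_J$ is the vector of ones. The second term vanishes if the ensemble is centred at this minimiser. The first term cannot be reduced by any choice of $B$.

\subsection{Ensemble Selection and Resampling}
We recall the two algorithms of \cite{HS}. Linearising $G$ at $Sx$ replaces $F(x+d)-F(x)$ by
\[
Q_x(d):=-2\ip{g(x)}{d}+\ip{d}{M(x)d}.
\]

\paragraph{Algorithm Greedy at $x$.}
Set $\cJ_0:=\emptyset$. For $s=1,\dots,J$, set $\cJ_s:=\cJ_{s-1}\cup\{j_s\}$, where $j_s\notin\cJ_{s-1}$ makes $\min_{d\in\R^{\cJ_s}}Q_x(d)$ as small as possible. Ties are broken arbitrarily.

\paragraph{Algorithm AdaptSelect.}
Given $x^0\in\ell^2$, repeat the following round for $N=0,1,2,\dots$
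\begin{enumerate}
\item Let $\cK_N$ be the output of Greedy at $x^N$. Let $d^N$ minimise $Q_{x^N}$ on $\R^{\cK_N}$.
\item Place $J$ particles in $Sx^N+\spann\{v_j:j\in\cK_N\}$, with mean $S(x^N+d^N)$ and within distance $\sqrt J\,|Sd^N|$ of $Sx^N$.
\item Run \eqref{eq:EKI} for any time of at most $t_{\max}$, and let $Sx^{N+1}$ be the final mean.
\end{enumerate}
The scaled Householder matrix used in \cite{HS} satisfies the requirements of step~2. The constant $t_{\max}<\infty$ is arbitrary. We write
\[
h^N:=z-x^N,\qquad e_N:=e(x^N),\qquad \Delta_N:=-Q_{x^N}(d^N)=\ip{d^N}{M(x^N)d^N}.
\]
Under (A1), the mean solves $\dot{\bar x}=C(t)g(\bar x)$, where the empirical covariance $C(t)$ has range in $\R^{\cK_N}$. Since $g(x^N+d^N)$ vanishes on $\cK_N$, the mean is stationary in step~3. Hence, in the linear case,
\begin{equation}\label{eq:linround}
x^{N+1}=x^N+d^N,\qquad e_N-e_{N+1}=\Delta_N .
\end{equation}

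\section{Accuracy of Adaptive Ensemble Selection}\label{sec:results}

\subsection{Optimal Index Set}
We first minimise \eqref{eq:HS} over the design. Let $e_J^{\rm opt}:=\inf_{|\cJ|=J}e_{\cJ}$, and let $e_J^{\rm greedy}$ be the value of $e_{\cJ}$ for the output of Greedy at $0$. Define
\[
d_{\rm eff}:=\sum_j\frac{w_j}{1+w_j},\qquad
\cH:=\sum_j\frac{\lambda_j}{\tr R}\log_2\frac{\tr R}{\lambda_j},\qquad
\cH_J:=\min\{\cH,\log_2J\}.
\]

\begin{theorem}\label{thm:index}
Suppose that {\rm(A1)} holds, and let $k\ge0$ be an integer.
\begin{itemize}
\item[\rm(i)] We have $e_J^{\rm opt}\ge\rho_J(z)$. If $J\ge k+d_{\rm eff}$, then $e_J^{\rm opt}\le\rho_k(z)$.
\item[\rm(ii)] If $J\ge k+4T(3+\cH_J)$, then $e_J^{\rm greedy}\le\rho_k(z)\le e_k^{\rm opt}$.
\end{itemize}
\end{theorem}

The entropy $\cH$ is finite if, for example, $\lambda_j=O(j^{-s})$ for some $s>1$. In that case the number of extra particles in (ii) is bounded independently of $k$, the dimension and the data. For a general trace-class prior it grows at most logarithmically in $J$. The next result shows that the trace alone does not control it, and that (ii) is sharp in the worst case up to an absolute constant.

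\begin{proposition}\label{prop:sharp}
For every $\tau>0$ there are finite-dimensional linear problems with $\mu=0$, $3\tau\le T\le4\tau$ and arbitrarily large $J$, such that $e_k^{\rm opt}<e_J^{\rm greedy}$ for some $k\le J-\frac1{1440}T\log_2J$.
\end{proposition}

\subsection{Nonlinear Forward Operator and Resampling}
Consider any strategy that moves the mean along $J$ prior eigenvectors in each of $N$ rounds. Its output differs from $x^0$ in at most $NJ$ coordinates. The same is true of a single ensemble built from $NJ$ eigenvectors. Our main theorem compares AdaptSelect with all these strategies.

\begin{theorem}\label{thm:main}
Fix $J\ge1$, run AdaptSelect from $x^0$, and put $\rho_k:=\rho_k(z-x^0)$.
\begin{itemize}
\item[\rm(i)] Under {\rm(A1)}, for every $x^0$ and all integers $1\le k\le N/4$,
\[
\rho_{NJ}\;\le\;e_N\;\le\;\rho_{(N-4k)J}+\Bigl(\frac3k+5\sqrt{\frac{T}{kJ}}\Bigr)e_k .
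\]
\item[\rm(ii)] Under {\rm(A2)}, for every $x^0$ sufficiently close to $z$, the algorithm is well defined, $x^N\in\cB$, and $e_N$ is non-increasing. For all integers $1\le k\le N/4$,
\[
\rho_{NJ+c}\;\le\;e_N\;\le\;\rho_{(N-4k)J}+Ck^{-1/3}e_k ,
\]
where $c:=\lceil T(1+T/\delta)\rceil$ and $C$ depends only on $J$, $T$ and $\delta$.
\end{itemize}
The lower bounds also hold for $e(x)$ whenever $x$ differs from $x^0$ in at most $NJ$ coordinates, with $x\in\cB$ in case {\rm(ii)}.
\end{theorem}

\begin{corollary}\label{cor:rate}
In both cases of Theorem~\ref{thm:main}, $x^N\to z$ in $\ell^2$, and for every $s>0$,
\[
\limsup_{N\to\infty}\,(NJ)^se_N=\limsup_{k\to\infty}\,k^s\rho_k .
\]
If $0<\rho_k\le C_0\rho_{2k}$ for some $C_0$ and all $k\ge1$, then
\[
F(x^N)=F(z)+(1+o(1))\,\rho_{NJ}\qquad\text{as }N\to\infty .
\]
\end{corollary}

Thus resampling removes the persistent error $e_{\cJ}$ in \eqref{eq:HS}. Moreover, $J$ particles used $N$ times are asymptotically as accurate as $NJ$ eigenvectors chosen by exhaustive search. The doubling condition holds, for example, if the ordered coefficients of $z-x^0$ are comparable to $j^{-\beta}$ for some $\beta>\frac12$. Some condition of this kind is needed. If $\dim X=2$ and $J=1$, then $\rho_2=0$, but coordinate descent need not terminate.

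An a priori rate also follows. Under (A1) with $Sx^0=\mu$, the equation $g(z)=0$ gives $z-x^0=S^TA^T(y-ASz)$. For decreasingly ordered eigenvalues this implies $\rho_k\le L^2\lambda_{k+1}F(z)$. Hence $\lambda_j=O(j^{-s})$ yields $e_N=O(N^{-s})$.

\section{Conclusion and Outlook}\label{sec:concl}
The ensemble control strategy of \cite{HS} makes asymptotically optimal use of the prior eigenvectors, although it was designed one round at a time. No alignment between the prior and the forward operator is needed.

The results have three limitations. First, optimality refers to strategies built from prior eigenvectors, and methods using other directions can be faster. Second, the bounds for the algorithms are informative only once $NJ$ is large compared with $T$, which is restrictive when the noise is small. Third, the nonlinear result is local. In both settings the guaranteed progress comes from the resampling step, and our analysis shows that the intervening EKI flow preserves it. Quantifying the benefit of that flow far from the solution, and treating derivative-free linearisations, are natural next steps.

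\appendix
\section{Technical results}
We use two elementary facts. First, for a positive diagonal operator $D$ and a self-adjoint operator $K$,
\begin{equation}\label{eq:factor}
-D\preceq K\preceq D\quad\Longrightarrow\quad K=D^{1/2}ED^{1/2}\ \text{ with }\|E\|\le1 .
\end{equation}
Second, for $a\ge0$,
\begin{equation}\label{eq:psi}
\psi_a(h):=\sum_j\min\{h_j^2,a^2\}\le\rho_k(h)+ka^2,
\end{equation}
with equality if $a$ is the $k$-th largest of the numbers $|h_j|$. The function $t\mapsto\min\{t^2,a^2\}$ is $2a$-Lipschitz.

In the first two lemmas we assume (A1) and run Greedy at a point $x$. Let $\xi^{\cK}$ minimise $F$ on $x+\R^{\cK}$, and put
\[
\xi^s:=\xi^{\cJ_s},\qquad g^s:=g(\xi^{s-1}),\qquad a_s:=\bigl(e(\xi^{s-1})-e(\xi^s)\bigr)^{1/2}.
\]
Note that $g^s$ vanishes on $\cJ_{s-1}$.

\begin{lemma}\label{lem:step}
Let $1\le s\le J$ and $\cK\supseteq\cJ_{s-1}$.
\begin{itemize}
\item[\rm(a)] $\displaystyle\sum_{j\in\cK}\frac{(g^s_j)^2}{1+w_j}\le e(\xi^{s-1})-e(\xi^{\cK})\le\sum_{j\in\cK}(g^s_j)^2$.
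\item[\rm(b)] $|g^s_{j_s}|\ge a_s$, and $(g^s_j)^2\le(1+w_j)a_s^2$ for every $j$.
\item[\rm(c)] For every $\cK'\subseteq\cK$,
\[
\sum_{j\in\cK'}|\xi^{\cK}_j-\xi^{s-1}_j-g^s_j|\le a_s\sqrt{w(\cK')\,w(\cK\setminus\cJ_{s-1})}.
\]
In particular, $h:=z-\xi^{s-1}$ satisfies $\|h-g^s\|_1\le Ta_s$.
\item[\rm(d)] For this $h$, every $a\ge a_s$ and every index set $\cK'$,
\[
\sum_j(|h_j|-a)_+\le\tfrac32Ta,\qquad
\sum_{j\in\cK'}(g^s_j)^2\le\sum_{j\in\cK'}\min\{h_j^2,a^2\}+3Ta^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $H_{\cK}$ be the compression of $H$ to $\R^{\cK}$. Then $\xi^{\cK}-\xi^{s-1}=H_{\cK}^{-1}g^s_{\cK}$, and the decrease in $e$ equals $\ip{g^s_{\cK}}{H_{\cK}^{-1}g^s_{\cK}}$. Put $\theta_j:=w_j/(1+w_j)$. Inverting the bounds on $H_{\cK}$ gives
\[
0\preceq I-H_{\cK}^{-1}\preceq\diag(\theta_j)_{j\in\cK},
\]
which proves (a). Apply (a) with $\cK=\cJ_{s-1}\cup\{j\}$. The gain from adding $j$ lies between $(g^s_j)^2/(1+w_j)$ and $(g^s_j)^2$. Since $g^s\in\ell^2$, a largest gain exists, and (b) follows.

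By \eqref{eq:factor} and (b),
\[
\sum_{j\in\cK}\frac{(\xi^{\cK}_j-\xi^{s-1}_j-g^s_j)^2}{\theta_j}\le\sum_{j\in\cK}\theta_j(g^s_j)^2\le a_s^2\,w(\cK\setminus\cJ_{s-1}).
\]
The Cauchy--Schwarz inequality and $\theta_j\le w_j$ give (c). Finally, (b) implies
\[
|h_j|-a\le\tfrac12w_ja+|h_j-g^s_j|,\qquad
(g^s_j)^2\le\min\{h_j^2,a^2\}+2a|h_j-g^s_j|+w_ja^2 .
\]
Summing and using (c) proves (d).
\end{proof}

\begin{lemma}\label{lem:chain}
Let $x=0$, relabel the coordinates so that $j_s=s$ for $s\le J$, and suppose that $a_1,\dots,a_J>0$. Then
\[
\sum_{s=1}^J\frac{|z_s-g^s_s|}{a_s}\le2T(2+\cH_J).
\]
\end{lemma}

\begin{proof}
For an interval $U=\{p,\dots,q\}\subseteq\{1,\dots,J\}$, set
\[
Z(U):=\sum_{s\in U}\frac{|\xi^q_s-g^s_s|}{a_s},\qquad Z(\emptyset):=0 .
\]
Pick $m\in U$, and let $U^-:=\{p,\dots,m-1\}$ and $U^+:=\{m+1,\dots,q\}$. We claim that
\begin{equation}\label{eq:split}
Z(U)\le Z(U^-)+Z(U^+)+2w(U).
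\end{equation}
The terms with $s\in U^+$ sum to $Z(U^+)$. Since $\xi^{m-1}_m=0$, Lemma~\ref{lem:step}(c) bounds the term $s=m$ by $w_m+w(U^+)$. If $U^-\neq\emptyset$, choose $r\in U^-$ with $a_r$ minimal. Apply Lemma~\ref{lem:step}(c) at step $r$ with $\cK'=U^-$, once for $\cK=\cJ_q$ and once for $\cK=\cJ_{m-1}$. The triangle inequality gives
\[
\sum_{s\in U^-}\frac{|\xi^q_s-\xi^{m-1}_s|}{a_s}\le\frac1{a_r}\sum_{s\in U^-}|\xi^q_s-\xi^{m-1}_s|\le w(U)+w(U^-).
\]
So the terms with $s\in U^-$ sum to at most $Z(U^-)+w(U)+w(U^-)$. This proves \eqref{eq:split}.

We can always choose $m$ with $w(U^\pm)\le w(U)/2$. Alternatively, we can always choose it with $|U^\pm|\le|U|/2$. Induction in \eqref{eq:split} yields, respectively,
\[
Z(U)\le2\sum_{s\in U}w_s\log_2\frac{2w(U)}{w_s}
\qquad\text{and}\qquad
Z(U)\le2w(U)\log_2(2|U|).
\]
Hence $Z(\{1,\dots,J\})\le2T(1+\cH_J)$. Now choose $r\le J$ with $a_r$ minimal. Applying Lemma~\ref{lem:step}(c) at step $r$ to the full index set and to $\cJ_J$ shows in the same way that $\sum_{s\le J}|z_s-\xi^J_s|/a_s\le2T$. Adding the two bounds completes the proof.
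\end{proof}

The next lemma says that the rounds collect nearly all the energy of the large coefficients of the error. It uses only that $h^{\nu+1}-h^\nu$ is supported in $\cK_\nu$.

\begin{lemma}\label{lem:count}
Suppose that, for some $\beta\ge0$ and every round $\nu$,
\begin{equation}\label{eq:flat}
\sum_{j\notin\cK_\nu}\Bigl(|h^\nu_j|-\sqrt{\Delta_\nu/J}\Bigr)_+\le\beta\sqrt{\Delta_\nu/J}.
\end{equation}
Then, for all integers $q\ge1$ and $0\le r\le N/2$,
\[
\rho_{J+q-1}(h^r)\le\Bigl(1+\frac\beta q\Bigr)^2\sum_{\nu=r}^{N-1}\Delta_\nu+\rho_{(N-2r)J}(h^0).
\]
\end{lemma}

\begin{proof}
Let $\gamma_1\ge\gamma_2\ge\dots$ be the ordered values $|h^r_j|$. Fix $\nu\ge r$ and put $p:=(\nu-r+1)J+q$. Suppose that $\gamma_p>0$. At least $q$ of the $p$ largest coordinates of $h^r$ lie outside $\cK_r\cup\dots\cup\cK_\nu$, and at these coordinates $|h^\nu_j|=|h^r_j|\ge\gamma_p$. By \eqref{eq:flat},
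\[
\gamma_p\le(1+\beta/q)\sqrt{\Delta_\nu/J}.
\]
This also holds if $\gamma_p=0$. Therefore $\gamma_p^2+\dots+\gamma_{p+J-1}^2\le(1+\beta/q)^2\Delta_\nu$. Sum over $\nu=r,\dots,N-1$. The terms of $\rho_{J+q-1}(h^r)$ not covered by this sum contribute at most $\rho_{(N-r)J}(h^r)$. This is at most $\rho_{(N-2r)J}(h^0)$, because $h^r$ and $h^0$ differ in at most $rJ$ coordinates.
\end{proof}

Finally, we control one nonlinear round. The monotonicity of the spread and the approximate gradient structure used here appear in \cite{CST,W}. We include the short calculations.

\begin{lemma}\label{lem:round}
Under {\rm(A2)} there is $e_*>0$ with the following property. If $x^\nu\in\cB$ and $e_\nu\le e_*$, then round $\nu$ is well defined, $x^{\nu+1}\in\cB$, and
\[
e_\nu-e_{\nu+1}\ge\delta\Delta_\nu+\ip{d^\nu}{P_\nu d^\nu},
\]
where $P_\nu\succeq0$ and $-3W\preceq P_\nu-(1-\delta)I\preceq3W$.
\end{lemma}

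\begin{proof}
We drop the index $\nu$. In this proof, constants may depend on $G$, $y$, $R$, $J$ and the choices in \eqref{eq:local}. We have $\delta|h|^2\le e(x)$ and
\[
|d|^2\le\Delta\le|g(x)|^2\le(1+T)^2|h|^2 .
\]
So $x+d\in\cB$ if $e_*$ is small. Since $\ip{g(x)}{d}=\Delta$, Taylor's formula gives
\begin{equation}\label{eq:GN}
e(x)-e(x+d)=2\Delta-\ip{d}{\tilde Hd}\ge2\delta\Delta,
\end{equation}
where $\tilde H$ is an average of $H$ over the segment from $x$ to $x+d$.

Along \eqref{eq:EKI}, the derivative of $\sum_i|u^{(i)}-\bar u|^2$ equals
\[
-\frac2J\sum_{i,l}\ip{u^{(i)}-\bar u}{u^{(l)}-\bar u}\,\ip{\cR(u^{(l)})-\bar\cR}{\cR(u^{(i)})-\bar\cR}.
\]
The sum is the trace of a product of two Gram matrices, so the derivative is non-positive. Hence $|u^{(i)}-\bar u|\le J|Sd|$ for as long as the solution exists.

Put $\alpha_i:=\ip{g(\bar x)}{x^{(i)}-\bar x}$. The second component of $\cR$ is affine. While $\bar x\in\cB$, expanding $G$ at $\bar u$ therefore gives
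\[
\ip{\cR(u^{(i)})-\bar\cR}{\bar\cR}=-\alpha_i+\varepsilon_i,\qquad|\varepsilon_i|\le C|Sd|^2 .
\]
Consequently,
\[
\frac{d}{dt}F(\bar x)=-\frac2J\sum_i\alpha_i(\alpha_i-\varepsilon_i)\le\frac1{2J}\sum_i\varepsilon_i^2\le C|Sd|^4 .
\]
We have $|Sd|^2=L^{-2}\ip{d}{Wd}$ and $|Sd|^2\le Ce_*$. If $e_*$ is small enough in terms of $t_{\max}$, then for $t\le t_{\max}$,
\begin{equation}\label{eq:flow}
e(\bar x(t))\le e(x+d)+\frac{\delta}{1+T}\ip{d}{Wd}\le e(x).
\end{equation}
The last inequality uses \eqref{eq:GN} and $W\preceq TI$. It implies $|\bar x(t)-z|^2\le e_*/\delta$, so for small $e_*$ the mean cannot reach the boundary of $\cB$. The particles thus stay in a compact subset of a finite-dimensional affine space, inside the region where $G$ is $C^2$. The solution therefore exists up to time $t_{\max}$.

Combining \eqref{eq:GN} and \eqref{eq:flow} gives the claim with
\[
P:=(2-\delta)M(x)-\tilde H-\frac{\delta}{1+T}W .
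\]
Indeed, \eqref{eq:local} yields $P\succeq\delta M(x)-\delta I\succeq0$, as well as the bounds on $P-(1-\delta)I$.
\end{proof}

\section{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
(i) For $x\in\R^{\cJ}$ we have $e(x)\ge|z-x|^2\ge\rho_{|\cJ|}(z)$. For the upper bound, let $\cJ$ index the $J$ largest values of $(1+w_j)z_j^2$, and let $a^2$ be the smallest of these. Then
\[
e_{\cJ}\le e(z_{\cJ})\le\sum_{j\notin\cJ}(1+w_j)z_j^2=\sum_j\min\{(1+w_j)z_j^2,a^2\}-Ja^2 .
\]
Each term of the last sum exceeds $\min\{z_j^2,a^2\}$ by at most $a^2w_j/(1+w_j)$. By \eqref{eq:psi},
\[
e_{\cJ}\le\rho_k(z)+(k+d_{\rm eff}-J)a^2\le\rho_k(z).
\]

(ii) If some $a_s$ vanishes, then $g^s=0$ by Lemma~\ref{lem:step}(b), and $e_J^{\rm greedy}=0$. Otherwise relabel as in Lemma~\ref{lem:chain}, and let $a:=a_r$ be the smallest of $a_1,\dots,a_J$. Apply Lemma~\ref{lem:step}(a) at step $r$ to the full index set and to $\cJ_J$. Together with parts (b) and (d), this gives
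\begin{align*}
e(\xi^J)&\le|g^r|^2-\sum_{j\le J}\frac{(g^r_j)^2}{1+w_j}\le\sum_{j>J}(g^r_j)^2+Ta^2\\
&\le\sum_{j>J}\min\{z_j^2,a^2\}+4Ta^2 .
\end{align*}
For $s\le J$ we have $a\le a_s\le|g^s_s|$, and hence
\[
\min\{z_s^2,a^2\}\ge a^2\min\{z_s^2/a_s^2,1\}\ge a^2\Bigl(1-\frac{2|z_s-g^s_s|}{a_s}\Bigr).
\]
By Lemma~\ref{lem:chain}, these terms sum to at least $a^2\bigl(J-4T(2+\cH_J)\bigr)$. Therefore
\[
e(\xi^J)\le\psi_a(z)-a^2\bigl(J-4T(3+\cH_J)\bigr)\le\psi_a(z)-ka^2\le\rho_k(z).
\]
The inequality $\rho_k(z)\le e_k^{\rm opt}$ was shown in (i).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $b$ be a large integer and $\eta:=\tau\ln b/(8\pi b)$. Implied constants depend only on $\tau$. We take $R$ diagonal and use three kinds of indices:
\begin{itemize}
\item $b$ decoys $j=1,\dots,b$, with $\lambda_j=\tau/b$ and $z_j=1-\eta$;
\item $2b$ blocks $i=1,\dots,2b$, each consisting of $b^3$ indices $(i,l)$ with $\lambda_{(i,l)}=\tau/b^4$ and $z_{(i,l)}=1+(2b+1-i)b^{-3}$;
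\item $b$ fillers, with eigenvalue $\tau/b^4$ and $z$-coordinate $1$.
\end{itemize}
Let $E$ be the symmetric matrix with diagonal entries $\frac12$ whose only other non-zero entries are
\[
E_{j,(i,l)}=E_{(i,l),j}=\frac{1}{4\pi b^{3/2}(i-j)}\qquad\text{for decoys $j$ and blocks $i\ne j$.}
\]
By Hilbert's inequality \cite{HLP}, the matrix with entries $1/(i-j)$ and zero diagonal has norm at most $\pi$. Thus $\frac14I\preceq E\preceq\frac34I$. Set $A:=E^{1/2}$, $L:=1$ and $\mu:=0$, so that $3\tau\le T\le4\tau$. Since $AS$ is invertible, we can choose $y$ with $(AS)^Ty=Hz$. This makes $z$ the minimiser.

The matrix $K:=H-I=W^{1/2}EW^{1/2}$ has entries $K_{j,(i,l)}=\tau/(4\pi b^4(i-j))$ for $i\neq j$. Its absolute row sums are $O(b^{-1}\ln b)$ for decoys and $O(b^{-4}\ln b)$ for all other indices.

Consider any stage of Greedy, with current error $h$ and $g=h+Kh$. At unselected indices, $h$ agrees with $z$. At selected indices, $h=-Kh$. For large $b$ it follows that $\|h\|_\infty\le2$, and that $h$ is $O(b^{-1}\ln b)$ at selected indices.

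Call the square root of the gain from adding an index its score. By Lemma~\ref{lem:step}(a), the score of an unselected non-decoy equals its $z$-coordinate up to $O(b^{-4}\ln b)$. These scores are therefore at most $1+3b^{-2}$. Moreover, the non-decoys are selected in the order block $1$, block $2$, \dots, block $2b$, fillers.

Suppose that blocks $1,\dots,j$ are complete for some $j\le b$, that block $j+1$ has not been started, and that decoy $j$ is unselected. Then
\[
g_j\ge1-\eta+\frac{\tau}{4\pi b}\sum_{i=j+1}^{2b}\frac1{i-j}-O(b^{-2}\ln^2b)\ge1+\eta-O(b^{-2}\ln^2b).
\]
The score of decoy $j$ is thus at least $1+\eta-O(b^{-1})$, which exceeds $1+3b^{-2}$. So decoy $j$ is selected before block $j+1$ is started. After $J:=2b^4+b$ steps, Greedy has selected exactly the blocks and the decoys. The fillers then give $e_J^{\rm greedy}\ge|h|^2\ge b$.

Let $D:=\lceil\tau\ln b/60\rceil$, and let $\cJ$ consist of all blocks and $b-D$ fillers. Then $|\cJ|=J-D$ and, for large $b$,
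\[
e_{\cJ}\le\sum_{j\notin\cJ}(1+w_j)z_j^2\le2D+(b+\tau)(1-\eta)\le b+\tau+2D-\frac{\tau\ln b}{8\pi}<b .
\]
Finally, $T\log_2J\le24\tau\ln b\le1440D$ for large $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,{\rm(i)}]
The lower bound follows from $e(x)\ge|z-x|^2$.

Consider round $\nu$ and put $a:=\sqrt{\Delta_\nu/J}$. The $J$ greedy gains sum to $\Delta_\nu$, so $a_s\le a$ for some step $s$. Outside $\cK_\nu$, the vector $z-\xi^{s-1}$ agrees with $h^\nu$. Lemma~\ref{lem:step}(d) therefore gives \eqref{eq:flat} with $\beta=\frac32T$. Parts (a) and (d) and \eqref{eq:psi} also give, for every integer $q\ge1$,
\begin{align*}
e_\nu&\le\Delta_\nu+|g^s|^2\le\Delta_\nu+Ja^2+\psi_a(h^\nu)+3Ta^2\\
&\le\rho_{J+q-1}(h^\nu)+\Gamma\Delta_\nu,\qquad\text{where }\Gamma:=3+\frac{q-1+3T}{J}.
\end{align*}
By \eqref{eq:linround}, there is $r\in\{k,\dots,2k-1\}$ with $\Delta_r\le e_k/k$. Lemma~\ref{lem:count} and \eqref{eq:linround} now yield
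\[
e_r\le(1+\beta/q)^2(e_r-e_N)+\rho_{(N-4k)J}+\frac{\Gamma}{k}e_k .
\]
Divide by $(1+\beta/q)^2$, and use $1-(1+\beta/q)^{-2}\le2\beta/q$ and $e_r\le e_k$. This gives
\[
e_N\le\rho_{(N-4k)J}+\Bigl(\frac{3T}{q}+\frac3k+\frac{q-1+3T}{kJ}\Bigr)e_k .
\]
Take $q:=\lceil\sqrt{3TkJ}\,\rceil$ and write $\zeta:=\sqrt{T/(kJ)}$. The bracket is at most $3/k+2\sqrt3\,\zeta+3\zeta^2$. This proves the claim if $\zeta\le\frac15$. If $\zeta>\frac15$, the claim follows from $e_N\le e_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,{\rm(ii)}]
Let $x^0\in\cB$ with $e_0\le e_*$. By Lemma~\ref{lem:round} and induction, all rounds are well defined, $x^\nu\in\cB$, the sequence $e_\nu$ is non-increasing, and
\begin{equation}\label{eq:sum}
\sum_{\nu\ge r}\Delta_\nu\le e_r/\delta\qquad\text{for all }r.
\end{equation}
From now on, $C$ denotes constants that depend only on $J$, $T$ and $\delta$.

\emph{Step 1: the lower bound.}
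Let $\bar H=I+K$ be any average of values of $H$ on $\cB$. We have $I-\bar H^{-1}=K-K\bar H^{-1}K$. By \eqref{eq:local} and \eqref{eq:factor},
\begin{equation}\label{eq:inverse}
I-\bar H^{-1}=W^{1/2}EW^{1/2}\qquad\text{with }\|E\|\le\kappa:=1+T/\delta .
\end{equation}
In particular, $\bar H\succeq(I+\kappa W)^{-1}$. For $x\in\cB$, Taylor's formula gives $e(x)=\ip{z-x}{\bar H(z-x)}$ for such an average. Suppose that $x-x^0$ is supported in $\cK$ with $|\cK|\le NJ$. Then, for every $a\ge0$,
\[
e(x)\ge\sum_{j\notin\cK}\frac{\min\{(h^0_j)^2,a^2\}}{1+\kappa w_j}\ge\psi_a(h^0)-(NJ+\kappa T)a^2 .
\]
Let $a$ be the $(NJ+c)$-th largest of the numbers $|h^0_j|$. The equality case of \eqref{eq:psi} gives $e(x)\ge\rho_{NJ+c}$.

\emph{Step 2: comparison with the linearised problem.}
Consider round $\nu$, and write $g=g(x^\nu)$ and $M=M(x^\nu)$. The proof of Lemma~\ref{lem:step} uses only the bounds $I\preceq M\preceq I+W$, so the lemma applies to the linearised problem. The error of $x^\nu$ in that problem is $\tilde h:=M^{-1}g$. Parts (b) and (c) at $s=1$ give
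\[
\|g\|_\infty\le C\sqrt{\Delta_\nu},\qquad\|\tilde h-g\|_1\le T\sqrt{\Delta_\nu}.
\]
We also have $g=\bar Hh^\nu$, where $\bar H$ is the average of $H$ between $x^\nu$ and $z$. By \eqref{eq:inverse} and the Cauchy--Schwarz inequality, $\|h^\nu-g\|_1\le\kappa T\|g\|_\infty$. Hence
\begin{equation}\label{eq:compare}
\|h^\nu-\tilde h\|_1\le C\sqrt{\Delta_\nu},\qquad\|h^\nu\|_\infty\le C\sqrt{\Delta_\nu}.
\end{equation}
As in the proof of (i), $\tilde h$ satisfies \eqref{eq:flat} with $\beta=\frac32T$. By \eqref{eq:compare}, $h^\nu$ satisfies it with $\beta=C$. Moreover, $e_\nu\le|h^\nu|^2+T\|h^\nu\|_\infty^2$. So, for every finite index set $\cK$,
\begin{equation}\label{eq:drop}
e_\nu\le\sum_{j\notin\cK}(h^\nu_j)^2+C(1+|\cK|)\Delta_\nu .
\end{equation}

\emph{Step 3: predicted and actual decrease.}
A single round may realise only a fraction of $\Delta_\nu$. We show that the total loss over many rounds is small. Precisely, for $0<\omega\le1$ and $r\le N$,
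\begin{equation}\label{eq:total}
\sum_{\nu=r}^{N-1}\Delta_\nu\le e_r-e_N+C\omega e_r+C\omega^{-2}\Delta_r .
\end{equation}
Let $\cT:=\{j:w_j\le\omega^2\}$. Its complement $\cT^c$ has at most $T\omega^{-2}$ elements. Suppose that $P=\alpha I+K\succeq0$ with $-3W\preceq K\preceq3W$. By \eqref{eq:factor}, every $f\in\ell^2$ satisfies
\begin{equation}\label{eq:tail}
\begin{aligned}
\ip{f}{Pf}&=\ip{f_{\cT^c}}{Pf_{\cT^c}}+\alpha|f_{\cT}|^2+\ip{f_{\cT}}{K(2f_{\cT^c}+f_{\cT})}\\
&\ge\alpha|f_{\cT}|^2-6\sqrt T\,\omega|f|^2 .
\end{aligned}
\end{equation}
On $\cK_\nu$ we have $Md^\nu=g=\bar Hh^\nu$, that is,
\[
h^\nu_j-d^\nu_j=\bigl((M-I)d^\nu-(\bar H-I)h^\nu\bigr)_j\qquad\text{for }j\in\cK_\nu .
\]
By \eqref{eq:factor}, \eqref{eq:compare} and $|d^\nu|^2\le\Delta_\nu$, it follows that
\[
|h^\nu_{\cK_\nu\cap\cT}-d^\nu_{\cT}|\le\omega\bigl(|W^{1/2}d^\nu|+|W^{1/2}h^\nu|\bigr)\le C\omega\sqrt{\Delta_\nu}.
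\]
Only coordinates in $\cK_\nu$ change during round $\nu$. Hence
\[
|h^\nu_{\cT}|^2-|h^{\nu+1}_{\cT}|^2\le|h^\nu_{\cK_\nu\cap\cT}|^2\le|d^\nu_{\cT}|^2+C\omega\Delta_\nu .
\]
Combine this with Lemma~\ref{lem:round}, and with \eqref{eq:tail} for $P=P_\nu$ and $f=d^\nu$. We obtain
\[
e_\nu-e_{\nu+1}\ge\delta\Delta_\nu+(1-\delta)\bigl(|h^\nu_{\cT}|^2-|h^{\nu+1}_{\cT}|^2\bigr)-C\omega\Delta_\nu .
\]
Summing and using \eqref{eq:sum} gives
\[
\delta\sum_{\nu=r}^{N-1}\Delta_\nu\le e_r-e_N-(1-\delta)\bigl(|h^r_{\cT}|^2-|h^N_{\cT}|^2\bigr)+C\omega e_r .
\]
By \eqref{eq:drop} with $\cK=\cT^c$, we have $|h^r_{\cT}|^2\ge e_r-C\omega^{-2}\Delta_r$. Next apply \eqref{eq:tail} to $f=h^N$, with $P$ the average of $H$ for which $e_N=\ip{h^N}{Ph^N}$. Since $\delta|h^N|^2\le e_N\le e_r$, this gives $|h^N_{\cT}|^2\le e_N+C\omega e_r$. Inserting both bounds and dividing by $\delta$ proves \eqref{eq:total}.

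\emph{Step 4: conclusion.}
By \eqref{eq:sum}, there is $r\in\{k,\dots,2k-1\}$ with $\Delta_r\le e_k/(\delta k)$. Let $q:=\lceil1/\omega\rceil$. We apply in turn \eqref{eq:drop}, Lemma~\ref{lem:count}, and \eqref{eq:sum} together with \eqref{eq:total}:
\begin{align*}
e_r&\le\rho_{J+q-1}(h^r)+C\omega^{-1}\Delta_r\\
&\le(1+C\omega)\sum_{\nu=r}^{N-1}\Delta_\nu+\rho_{(N-4k)J}+C\omega^{-1}\Delta_r\\
&\le e_r-e_N+\rho_{(N-4k)J}+C\omega e_r+C\omega^{-2}\Delta_r .
\end{align*}
Thus $e_N\le\rho_{(N-4k)J}+C(\omega+\omega^{-2}k^{-1})e_k$. Choose $\omega:=k^{-1/3}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Set $c:=0$ in the linear case. In both cases,
\[
\rho_{NJ+c}\le e_N\le\rho_{(N-4k)J}+Ck^{-1/3}e_k .
\]
Letting $N\to\infty$ and then $k\to\infty$ gives $e_N\to0$, and hence $x^N\to z$.

Let $(\phi_k)$ be a positive sequence such that, for some $\alpha>0$,
\begin{equation}\label{eq:regular}
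\phi_i\le(l/i)^\alpha\phi_l\qquad\text{for }1\le i\le l .
\end{equation}
Suppose that $\Xi:=\limsup_k\rho_k/\phi_k$ is finite. Put $E_N:=e_N/\phi_{NJ}$, fix $\varepsilon\in(0,\frac14)$ and take $k=\lfloor\varepsilon N\rfloor$. As $N\to\infty$,
\[
E_N\le(1-4\varepsilon)^{-\alpha}\bigl(\Xi+o(1)\bigr)+o(1)\,E_{\lfloor\varepsilon N\rfloor}.
\]
The last coefficient is eventually below $\frac12$, so $(E_N)$ is bounded by induction. Letting $N\to\infty$ and then $\varepsilon\to0$ gives $\limsup_NE_N\le\Xi$.

The choice $\phi_k=k^{-s}$ proves one inequality between the two upper limits. For the other, take $N=\lfloor(k-c)/J\rfloor$. Then $\rho_k\le e_N$, and $NJ/k\to1$ as $k\to\infty$.

Finally, assume the doubling condition. The differences $\rho_{i-1}-\rho_i$ are non-increasing, so for $i\ge2$,
\[
\rho_{i-1}-\rho_i\le\frac2i\,\rho_{\lfloor i/2\rfloor}\le\frac{2C_0^2}{i}\,\rho_i .
\]
Multiplying the resulting bounds on $\rho_{i-1}/\rho_i$ shows that $\phi_k=\rho_k$ satisfies \eqref{eq:regular} with $\alpha=2C_0^2$. Hence $\limsup_Ne_N/\rho_{NJ}\le1$. Conversely,
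\[
e_N\ge\rho_{NJ+c}\ge\Bigl(1+\frac{c}{NJ}\Bigr)^{-\alpha}\rho_{NJ}.\qedhere
\]
\end{proof}

\end{document}
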